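\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\law}{\mathbb{L}}

\begin{document}
\title{Control in Hilbert Space with Nonlinear Drift:\\ Optimal Constants for Global Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the theorem of Bensoussan, Cheung and Yam \cite{BCY} on the forward-backward ordinary differential equations (FBODEs) of a control problem in Hilbert space. In their model the control acts linearly and has a quadratic cost. The drift is Lipschitz and vanishes at the origin, where the state costs are minimal, and its second derivative decays like $b/(1+|x|)$. Their theorem needs $b=O(1/T)$ on the horizon $T$. We find, for every $T$, the largest $b$ for which the FBODEs of all problems in their class are uniquely solvable. It is explicit, it has a positive limit as $T\to\infty$, and above it uniqueness fails already in the plane. More generally, given a bound on the control operator, we prove unique solvability before the blow-up time of a pair of scalar Riccati equations, allowing degenerate control and nonconvex costs with Lipschitz gradients. For convex costs, and any nontrivial interval prescribed for the numerical range of the Jacobian of the drift, this time cannot be increased. The same condition solves first order mean field type control problems whose drift is nonlinear in the state and independent of the law, when the costs are displacement convex and their Wasserstein gradients are Lipschitz and vanish at $x=0$.
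\end{abstract}

\section{INTRODUCTION}

The lifting of P.-L. Lions turns a mean field type control problem into a control problem in a Hilbert space. Bensoussan and Yam \cite{BY} developed this viewpoint for first order problems, locally in time, and Bensoussan, Graber and Yam \cite{BGY} for second order problems. For linear dynamics, global results come from convexity. Carmona and Delarue \cite{CD} solved the forward-backward system in this way, and Gangbo and M\'esz\'aros \cite{GM} the first order master equation. A nonlinear drift destroys the convexity of the problem. Bensoussan, Cheung and Yam \cite[Theorem 5]{BCY} nevertheless proved unique solvability of the FBODEs for the dynamics $\dot x=A(x)+Bv$, by joining local decoupling functions as in Delarue \cite{De}. In their work $\|DA\|\le\gamma$, the Hessians of the running and terminal costs lie in $[\nu,M]$ and $[\nu_T,M_T]$, the control cost is $\frac12(Nv,v)$ with $BN^{-1}B^*\ge m$, and $b$ measures the nonlinearity of $A$. They require $m,\nu,\nu_T>0$ and, for some $0<k<\min(m,\nu)$,
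\begin{equation}\label{old}
\frac{b^2}{16}<(m-k)(\nu-k),\qquad b\Big(\frac{M_T^2}{\nu_T}+\frac{\gamma^2+M^2}{k}\,T\Big)<\nu,\qquad \gamma^2<M\|BN^{-1}B^*\|.
\end{equation}

Bensoussan, Wong, Yam and Yuan \cite{BWYY1,BWYY2} later treated first order mean field type control and games with drifts that are nonlinear in the state, the law and the control. They confine the adjoint state to a cone and reach arbitrary horizons. Bensoussan, Huang, Tang and Yam \cite{BHTY} used similar hypotheses for stochastic problems. These works allow more general dynamics than ours, and they give sufficient conditions for solvability. Bansil and M\'esz\'aros \cite{BM} obtained global $C^{1,1}$ solutions of Bellman equations beyond the convex case by shifting the adjoint state by a multiple of the state. They assume that the Hamiltonian has bounded second derivatives, which here would force $A$ to be linear. The link between Riccati equations and the regularity of the value function is classical; see Cannarsa, Frankowska and Scarinci \cite{CFS} and the monograph \cite{CS}. To our knowledge, the exact amount of nonlinearity that such a theorem can tolerate has not been determined.

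We determine it for the model of \cite{BCY}, keeping its normalization that $A(0)=0$ and that the costs are minimal at $0$. Let $p'=M+2\gamma p-mp^2$, $p(0)=M_T$, with $\gamma>0$. We prove that the FBODEs of all problems with the given constants are uniquely solvable on $[0,T]$ \emph{if and only if}
\begin{equation}\label{new}
b\,\max\big(M_T,p(T)\big)\le\nu ,
\end{equation}
and on every horizon if and only if
\begin{equation}\label{newinf}
b\,\max\Big(M_T,\frac{\gamma+\sqrt{\gamma^2+mM}}{m}\Big)\le\nu
\end{equation}
(Theorem \ref{thm:b}). For instance, if $\gamma,m,\nu,M,\nu_T,M_T$ all equal $1$, then \eqref{old} forces $b<1/(1+2T)$, while \eqref{newinf} reads $b\le\sqrt2-1$.

The sufficiency of \eqref{new} is a case of our main result, Theorem \ref{thm:main}. It uses in addition an upper bound on $BN^{-1}B^*$, and gives unique solvability for $T<T^*$, where $T^*$ is the blow-up time of two scalar Riccati equations. It allows $m=0$, negative $\nu$ and $\nu_T$, and time-dependent data that are only $C^{1,1}$ in the state. Only the numerical range of $DA$ enters $T^*$, and not its norm. Theorem \ref{thm:T} shows that uniqueness fails for some problem as soon as $T>T^*$, provided that $\nu,\nu_T\ge0$ and that the interval prescribed for this range is not a point. Optimality always refers to a class of problems with given constants, and we do not decide the borderline case $T=T^*$.

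The main new point is a cone estimate with the best constant. We compare the square of the adjoint state with the cost-to-go along a trajectory. This carries Glaeser's inequality \cite{Gl} for nonnegative functions along the Hamiltonian flow, in the spirit of Hamilton's gradient estimate for the heat equation \cite{Ha}. The resulting bound involves neither $b$ nor any convexity constant. The counterexamples bend the drift across a trajectory on which this bound is nearly attained.

Section 2 contains the model, and Section 3 the FBODEs and their decoupling function. The \textit{a priori} estimates are proved in Section 4, the local step in Section 5 and the global theorem in Section 6. Section 7 shows that the conditions are optimal. In Section 8 we treat mean field type control with a nonlinear drift $A(x)$, for displacement convex costs whose Wasserstein gradients are Lipschitz and vanish at $x=0$.

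\section{THE MODEL}

\subsection{ASSUMPTIONS}

Let $\cH$ and $\mathcal V$ be real Hilbert spaces. The data are $A:\cH\times[0,T]\to\cH$, $F:\cH\times[0,T]\to\R$ and $F_T:\cH\to\R$. They are Fr\'echet differentiable in $x$, and they and their derivatives $DA$, $DF$, $DF_T$ are jointly continuous. We usually omit the time variable. The following conditions hold at every time.

\begin{enumerate}
\item[(A1)] $A(0)=0$, $\|DA(x)\|\le\gamma$, and $\omega_-|\xi|^2\le(DA(x)\xi,\xi)\le\omega_+|\xi|^2$, with real $\omega_-\le\omega_+$.
\item[(A2)] With $d(x_1,x_2)$ the distance from $0$ to the segment $[x_1,x_2]$,
\[
\|DA(x_1)-DA(x_2)\|\le\frac{b|x_1-x_2|}{1+d(x_1,x_2)}.
\]
\item[(A3)] $F$ and $F_T$ are nonnegative and vanish at $0$. With $M\ge0$ and a real $\nu\le M$,
\begin{equation}\label{mono}
\nu|\xi|^2\le(DF(x+\xi)-DF(x),\xi)\le M|\xi|^2,
\end{equation}
and the same holds for $F_T$ with $M_T\ge0$ and a real $\nu_T\le M_T$.
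\item[(A4)] $B\in\mathcal L(\mathcal V;\cH)$, and $N\in\mathcal L(\mathcal V;\mathcal V)$ is self-adjoint, positive and invertible. The operator $G=BN^{-1}B^*$ satisfies $mI\le G\le\bar mI$, with $0\le m\le\bar m$ and $\bar m>0$.
\end{enumerate}
For a twice differentiable drift, (A2) means $\|D^2A(x)\|\le b/(1+|x|)$. It is implied by the condition used in \cite{BCY}:
\begin{equation}\label{strong}
\|DA(x_1)-DA(x_2)\|\le\frac{b|x_1-x_2|}{1+\max(|x_1|,|x_2|)}.
\end{equation}

Given $b\ge0$, $\gamma,m>0$, $0<\nu\le M$ and $0<\nu_T\le M_T$, we denote by $\mathcal S$ the class of problems in \cite[Section 2.1]{BCY}. Their data do not depend on time, $A$ is twice differentiable, the costs are $C^2$, and (A1)--(A4) and \eqref{strong} hold with $\omega_\pm=\pm\gamma$. No value of $\bar m$ is prescribed. The positivity of $N$ is implicit in \cite{BCY}, where the cost is coercive.

For a differentiable map $\Phi$ we write $R_\Phi(x,\eta)=\Phi(x+\eta)-\Phi(x)-D\Phi(x)\eta$.

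\begin{lem}\label{lem:elem}
(a) Let $\Phi:\cH\to\R$ be differentiable, with $c_1|\xi|^2\le(D\Phi(x+\xi)-D\Phi(x),\xi)\le c_2|\xi|^2$. Then $c_1|\eta|^2\le2R_\Phi(x,\eta)\le c_2|\eta|^2$, and $D\Phi$ is Lipschitz with constant $\max(|c_1|,|c_2|)$. If $\Phi\ge0$, then
\begin{equation}\label{glaeser}
(D\Phi(x),\xi)\le\Phi(x)+\frac{c_2}{2}|\xi|^2 .
\end{equation}
(b) Under (A1) and (A2), we have $|R_A(x,\eta)|\le\frac b2|\eta|^2$ and
\begin{gather}
|x|\,\|DA(x+\eta)-DA(x)\|\le(2b+4\gamma)|\eta|,\label{DAlip}\\
|x|\,|R_A(x,\eta)|\le\frac b2|\eta|^2\quad\text{if }|\eta|\le1.\label{RA}
\end{gather}
Under \eqref{strong}, the inequality in \eqref{RA} holds for all $\eta$.
\end{lem}

\begin{proof}
(a) The bounds on $R_\Phi$ follow by integration along a segment, and \eqref{glaeser} then follows from $\Phi(x-\xi)\ge0$. For the Lipschitz bound, restrict $\Phi$ to the span of $x$, $x'$ and $D\Phi(x)-D\Phi(x')$, and mollify. The Hessian of the mollified function is symmetric and lies between $c_1I$ and $c_2I$.

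(b) For \eqref{DAlip}, use (A2) if $|\eta|\le|x|/2$, and $\|DA\|\le\gamma$ otherwise. The other claims follow from $R_A(x,\eta)=\int_0^1(DA(x+\theta\eta)-DA(x))\eta\,d\theta$, since $1+d(x,x+\theta\eta)\ge|x|$ when $|\eta|\le1$.
\end{proof}

\subsection{THE PROBLEM}

A control $v\in L^2(t,T;\mathcal V)$ determines the state through
\begin{equation}\label{state}
\dot x(s)=A(x(s))+Bv(s),\qquad x(t)=x .
\end{equation}
With $|v|_N^2=(Nv,v)$, the cost and the value function are
\begin{equation}\label{cost}
J_{xt}(v)=\int_t^T\Big(F(x(s))+\frac12|v(s)|_N^2\Big)ds+F_T(x(T)),\qquad V(x,t)=\inf_vJ_{xt}(v).
\end{equation}
The Bellman equation is
\begin{equation}\label{bellman}
-\partial_tV-(DV,A)+\frac12(G\,DV,DV)=F,\qquad V(\cdot,T)=F_T .
\end{equation}
We call a solution \emph{classical} if it is $C^1$ in $(x,t)$ and its gradient is Lipschitz in $x$, uniformly in $t$.

\subsection{THE RICCATI EQUATIONS}

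Define three functions of the remaining time $\tau\ge0$ by
\begin{align}
p'&=M+2\omega_+p-mp^2, & p(0)&=M_T,\label{p}\\
q'&=\nu-bp+2\min(\omega_-q,\omega_+q)-\bar mq^2, & q(0)&=\nu_T,\label{q}\\
P'&=M+bp+2\omega_+P-mP^2, & P(0)&=M_T.\label{P}
\end{align}
The functions $p$ and $P$ are nonnegative and exist for all $\tau$, and $p$ is monotone. Let $[0,T^*)$ be the maximal interval of existence of $q$. The right-hand side of \eqref{q} is bounded above, so $q(\tau)\to-\infty$ as $\tau\uparrow T^*$ if $T^*$ is finite. We set
\[
\alpha_s=p(T-s),\qquad\kappa_s=q(T-s),\qquad\beta_s=P(T-s).
\]
Assumptions (A1)--(A4) are in force throughout Sections 3--6.

\section{NECESSARY CONDITIONS OF OPTIMALITY}

\subsection{THE SYSTEM}

The Pontryagin Maximum Principle leads to the FBODEs
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\dot y=A(y)-Gz,\qquad-\dot z=DA(y)^*z+DF(y),\qquad t<s<T,\\
&y(t)=x,\qquad z(T)=DF_T(y(T)),
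\end{aligned}\right.
\end{equation}
and to the control $u=-N^{-1}B^*z$. The next identity is the computation in the proof of \cite[Theorem 6]{BCY}, with the initial point also allowed to vary.

\begin{lem}\label{lem:exp}
Let $(y,z)$ solve \eqref{sys}, and let $y+\eta$ be the state starting from $x+\xi$ under the control $u+v$. Then $\Delta:=J_{x+\xi,t}(u+v)-J_{xt}(u)-(z(t),\xi)$ satisfies
\begin{equation}\label{exp}
\Delta=\int_t^T\Big(R_F(y,\eta)+(z,R_A(y,\eta))+\frac12|v|_N^2\Big)ds+R_{F_T}(y(T),\eta(T)).
\end{equation}
\end{lem}

\begin{proof}
We have $\dot\eta=A(y+\eta)-A(y)+Bv$ and $\eta(t)=\xi$. Hence
\[
\frac d{ds}(z,\eta)=(z,R_A(y,\eta))-(DF(y),\eta)-(Nu,v).
\]
Integrate this over $[t,T]$, and use it to eliminate the first order terms in $J_{x+\xi,t}(u+v)-J_{xt}(u)$.
\end{proof}

\subsection{DECOUPLING}

The vector field in \eqref{sys} is continuous, and Lipschitz in $(y,z)$ on bounded sets. Since $DF(0)=0$,
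\begin{equation}\label{growth}
|\dot y|+|\dot z|\le C_0(|y|+|z|),\qquad C_0=\gamma+\bar m+M+|\nu| .
\end{equation}
So every Cauchy problem for this field has a unique solution on $[0,T]$. Let $(\mathcal Y(\xi,s),\mathcal Z(\xi,s))$ be the solution equal to $(\xi,DF_T(\xi))$ at $s=T$. The solutions of \eqref{sys} correspond one to one to the roots $\xi$ of $\mathcal Y(\xi,t)=x$.

\begin{definition}
A time $t_0\in[0,T]$ is regular if $\mathcal Y(\cdot,s)$ is a bijection of $\cH$ for every $s\in[t_0,T]$, and the decoupling function $\Gamma$, defined by $\Gamma(\mathcal Y(\xi,s),s)=\mathcal Z(\xi,s)$, is Lipschitz in its first variable, uniformly in $s\in[t_0,T]$.
\end{definition}

The time $T$ is regular, and $\Gamma(0,s)=0$. The equation for $\Gamma$ is
\begin{equation}\label{pde}
-\partial_s\Gamma=D\Gamma\,(A-G\Gamma)+DA^*\Gamma+DF,\qquad\Gamma(\cdot,T)=DF_T .
\end{equation}
A continuous function $\Gamma$, uniformly Lipschitz in $x$, solves \eqref{pde} \emph{along characteristics} if for every $(x,t)$ the solution of $\dot y=A(y)-G\Gamma(y,s)$, $y(t)=x$, together with $z=\Gamma(y,s)$, solves \eqref{sys}. This is the fixed point formulation of \cite[Section 5]{BCY}.

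\begin{prop}\label{prop:ver}
Let $t_0<T$ be regular. For $t\in[t_0,T]$, the system \eqref{sys} has exactly one solution, and $u$ is the unique optimal control. Moreover $DV=\Gamma$, and $V$ is the unique classical solution of \eqref{bellman} on $[t_0,T]$.
\end{prop}

\begin{proof}
\emph{Step 1.} By definition the solution exists, is unique, and satisfies $z(s)=\Gamma(y(s),s)$. By Gronwall's lemma, $y(s)$, $z(s)$ and $u(s)$ are Lipschitz in $x$, uniformly in $t$ and $s$. Put $W(x,t)=J_{xt}(u)$. In \eqref{exp}, let $u+v$ be the control associated with $x+\xi$. Then $\Delta=O(|\xi|^2)$, so $DW=\Gamma$.

\emph{Step 2.} Let $t<t'$ and let $(y,z)$ start from $(x,t)$. Since $|\dot y|+|\dot z|\le C|x|$,
\[
|\Gamma(x,t')-\Gamma(x,t)|\le|\Gamma(x,t')-\Gamma(y(t'),t')|+|z(t')-z(t)|\le C'|x|(t'-t).
\]
Thus $\Gamma$ is jointly continuous. The restriction of $(y,z)$ to $[t',T]$ is the solution starting from $(y(t'),t')$, so
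\[
W(x,t)-W(x,t')=\int_t^{t'}\Big(F(y)+\frac12(Gz,z)\Big)ds+\int_0^1\big(\Gamma(x+\theta(y(t')-x),t'),\,y(t')-x\big)d\theta .
\]
Divide by $t'-t$ and let $t,t'\to s$. The limit is $F+\frac12(G\Gamma,\Gamma)+(\Gamma,A-G\Gamma)$ at $(x,s)$, which is continuous. Hence $W$ is a classical solution of \eqref{bellman}.

\emph{Step 3.} If $U$ is any classical solution, the chain rule along \eqref{state} gives
\[
J_{xt}(v)=U(x,t)+\frac12\int_t^T\big|v(s)+N^{-1}B^*DU(x(s),s)\big|_N^2ds .
\]
As $DU$ is Lipschitz, exactly one control makes the integral vanish. Therefore $U=V$, and the optimal control is unique. Taking $U=W$ shows that it is $u$.
\end{proof}

\section{\textit{A PRIORI} ESTIMATES}

\subsection{FIRST ESTIMATE}

This estimate needs no smallness condition.

\begin{prop}\label{prop:cone}
Every solution of \eqref{sys} satisfies
\begin{equation}\label{zJ}
|z(t)|^2\le2\alpha_tJ_{xt}(u).
\end{equation}
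Also $V(x,t)\le\frac12\alpha_t|x|^2$. In particular, $|z(t)|\le\alpha_t|x|$ whenever $u$ is optimal.
\end{prop}

\begin{proof}
We may suppose that $M_T>0$, and hence $\alpha_s>0$; otherwise replace $M_T$ by $\epsilon$ and let $\epsilon\downarrow0$. Define
\[
\Psi(s)=\int_s^T\Big(F(y)+\frac12(Gz,z)\Big)d\sigma+F_T(y(T))-\frac{|z(s)|^2}{2\alpha_s}.
\]
Inequality \eqref{glaeser} for $F_T$, with $\xi=z(T)/M_T$, gives $\Psi(T)\ge0$. From \eqref{sys} and \eqref{p},
\[
\frac d{ds}\frac{|z|^2}{2\alpha_s}=-\frac{(DA(y)z,z)+(DF(y),z)}{\alpha_s}+\frac{|z|^2}{2\alpha_s^2}\big(M+2\omega_+\alpha_s-m\alpha_s^2\big).
\]
Consequently
\begin{align*}
-\dot\Psi={}&\Big[F(y)-\Big(DF(y),\frac z{\alpha_s}\Big)+\frac M2\Big|\frac z{\alpha_s}\Big|^2\Big]\\
&+\frac12\big[(Gz,z)-m|z|^2\big]+\frac1{\alpha_s}\big[\omega_+|z|^2-(DA(y)z,z)\big].
\end{align*}
The three brackets are nonnegative, by \eqref{glaeser}, (A4) and (A1). So $\Psi(t)\ge0$, which is \eqref{zJ}.

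Next use the feedback $v(s)=-\alpha_sN^{-1}B^*x(s)$ in \eqref{state}. We have $(A(x),x)\le\omega_+|x|^2$ and $F(x)\le\frac M2|x|^2$. Along the corresponding state,
\[
\frac d{ds}\Big(\frac{\alpha_s}2|x|^2\Big)+F(x)+\frac12|v|_N^2\le\frac{\alpha_s^2}2\big(m|x|^2-(Gx,x)\big)\le0 .
\]
Integration gives the bound on $V$.
\end{proof}

All three inequalities are equalities when $A(x)=\omega_+x$, $G=mI$, $F=\frac M2|x|^2$ and $F_T=\frac{M_T}2|x|^2$.

\subsection{SECOND ESTIMATE}

\begin{lem}\label{lem:two}
Let $T<T^*$. In the setting of Lemma \ref{lem:exp}, suppose that
\begin{equation}\label{zR}
|(z,R_A(y,\eta))|\le\frac{b\alpha_s}2|\eta|^2\quad\text{on }[t,T].
\end{equation}
Then
\begin{equation}\label{lower}
2\Delta\ge\kappa_t|\xi|^2+\int_t^T|v+\kappa_sN^{-1}B^*\eta|_N^2\,ds .
\end{equation}
If moreover $v=-\beta_sN^{-1}B^*\eta$, then $2\Delta\le\beta_t|\xi|^2$.
\end{lem}

\begin{proof}
By \eqref{exp}, \eqref{zR} and Lemma \ref{lem:elem}(a),
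\begin{align*}
2\Delta&\ge\int_t^T\big((\nu-b\alpha_s)|\eta|^2+|v|_N^2\big)ds+\nu_T|\eta(T)|^2,\\
2\Delta&\le\int_t^T\big((M+b\alpha_s)|\eta|^2+|v|_N^2\big)ds+M_T|\eta(T)|^2 .
\end{align*}
The number $(A(y+\eta)-A(y),\eta)$ lies between $\omega_-|\eta|^2$ and $\omega_+|\eta|^2$. So \eqref{q} and $G\le\bar mI$ give
\begin{align*}
\frac d{ds}\big(\kappa_s|\eta|^2\big)+(\nu-b\alpha_s)|\eta|^2+|v|_N^2&\ge\kappa_s^2(G\eta,\eta)+2\kappa_s(Bv,\eta)+|v|_N^2\\
&=|v+\kappa_sN^{-1}B^*\eta|_N^2 .
\end{align*}
When $v=-\beta_sN^{-1}B^*\eta$, equation \eqref{P} and $\beta_s\ge0$ give
\[
\frac d{ds}\big(\beta_s|\eta|^2\big)+(M+b\alpha_s)|\eta|^2+|v|_N^2\le\beta_s^2\big(m|\eta|^2-(G\eta,\eta)\big)\le0 .
\]
Both claims follow by integration.
\end{proof}

\begin{prop}\label{prop:second}
Let $T<T^*$ and let $t_0$ be regular. For $t\in[t_0,T]$ and $x,\xi\in\cH$,
\begin{equation}\label{est}
|\Gamma(x,t)|\le\alpha_t|x|,\qquad\kappa_t|\xi|^2\le(\Gamma(x+\xi,t)-\Gamma(x,t),\xi)\le\beta_t|\xi|^2 ,
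\end{equation}
and $\Gamma(\cdot,t)$ is Lipschitz with constant $\max(|\kappa_t|,\beta_t)$.
\end{prop}

\begin{proof}
For $t=T$ the claims follow from (A3), Proposition \ref{prop:cone} and Lemma \ref{lem:elem}(a). Let $t<T$. Propositions \ref{prop:ver} and \ref{prop:cone} give the first bound. Hence $|z(s)|\le\alpha_s|y(s)|$, and by \eqref{RA} condition \eqref{zR} holds whenever $\sup_s|\eta(s)|\le1$.

We apply Lemma \ref{lem:two} twice. First, let $u+v$ be the optimal control for $x+\xi$. Second, let $v=-\beta_sN^{-1}B^*\eta$, where $\dot\eta=A(y+\eta)-A(y)-\beta_sG\eta$ and $\eta(t)=\xi$. In both cases Gronwall's lemma gives $|\eta|\le C|\xi|$, with $C$ independent of $x$. So for $|\xi|\le1/C$,
\[
\frac{\kappa_t}2|\xi|^2\le V(x+\xi,t)-V(x,t)-(\Gamma(x,t),\xi)\le\frac{\beta_t}2|\xi|^2 .
\]
Adding the same inequalities with $x$ and $x+\xi$ exchanged proves \eqref{est} for $|\xi|\le1/C$. For a general $\xi$, cut $[x,x+\xi]$ into short equal pieces and sum. Since $\Gamma=DV$, the Lipschitz bound follows from Lemma \ref{lem:elem}(a).
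\end{proof}

\section{LOCAL SOLUTION}

\begin{prop}\label{prop:local}
For each $K\ge0$ there is $h>0$, depending only on $K$ and the constants in (A1)--(A4), with the following property. If $t_1$ is regular and $\Gamma(\cdot,t_1)$ is $K$-Lipschitz, then $\max(t_1-h,0)$ is regular.
\end{prop}

\begin{proof}
Put $C_1=C_0+(2K+1)(2b+4\gamma)$, and define $h$ by $(e^{C_1h}-1)(1+K)=\frac12$. Let $(y^x,z^x)$ solve the differential equations in \eqref{sys} with value $(x,\Gamma(x,t_1))$ at time $t_1$. For $\max(t_1-h,0)\le s\le t_1$, \eqref{growth} gives
\[
|y^x(s)-x|+|z^x(s)-\Gamma(x,t_1)|\le(e^{C_0h}-1)(1+K)|x|\le\frac12|x| .
\]
Hence $|z^x|\le(2K+1)|y^x|$. Let $\eta=y^{x'}-y^x$ and $\zeta=z^{x'}-z^x$. By \eqref{DAlip},
\[
|DA(y^{x'})^*z^{x'}-DA(y^x)^*z^x|\le\gamma|\zeta|+(2K+1)(2b+4\gamma)|\eta| .
\]
So $|\dot\eta|+|\dot\zeta|\le C_1(|\eta|+|\zeta|)$, and
\[
|\eta(s)-(x'-x)|+|\zeta(s)-\zeta(t_1)|\le\frac12|x'-x| .
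\]
Thus $x\mapsto y^x(s)$ differs from the identity by a $\frac12$-Lipschitz map. By the contraction principle it is a bijection, with a $2$-Lipschitz inverse. Its composition with $\mathcal Y(\cdot,t_1)$ is $\mathcal Y(\cdot,s)$, which is therefore a bijection. Finally, $x\mapsto z^x(s)$ is $(K+\frac12)$-Lipschitz, so $\Gamma(\cdot,s)$ is $(2K+1)$-Lipschitz.
\end{proof}

\section{GLOBAL SOLUTION}

\subsection{STATEMENT OF RESULTS}

\begin{thm}\label{thm:main}
Assume (A1)--(A4) and $T<T^*$.
\begin{enumerate}
\item[(a)] For every $(x,t)\in\cH\times[0,T]$, the system \eqref{sys} has exactly one solution, and $u=-N^{-1}B^*z$ is the unique optimal control.
\item[(b)] $V$ is the unique classical solution of \eqref{bellman} on $[0,T]$. Its gradient $\Gamma=DV$ satisfies \eqref{est}, and $\Gamma(\cdot,t)$ is Lipschitz with constant $\max(|\kappa_t|,\beta_t)$.
\item[(c)] $\Gamma$ is the unique solution of \eqref{pde} along characteristics. If $D^2A$, $D^2F$ and $D^2F_T$ exist and are jointly continuous, then $\Gamma$ is $C^1$, and it is the only $C^1$ solution of \eqref{pde}.
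\end{enumerate}
\end{thm}

\begin{proof}
Let $K=\max_{0\le s\le T}\max(|\kappa_s|,\beta_s)$, which is finite, and take $h$ from Proposition \ref{prop:local}. If $t_1$ is regular, then $\Gamma(\cdot,t_1)$ is $K$-Lipschitz by Proposition \ref{prop:second}, so $\max(t_1-h,0)$ is regular. Starting from $T$, we find after finitely many steps that $0$ is regular. Propositions \ref{prop:ver} and \ref{prop:second} now give (a) and (b). The first claim of (c) follows from these.

Suppose that the second derivatives are continuous. Then $\mathcal Y$ and $\mathcal Z$ are $C^1$. The inverse $\Theta$ of $\mathcal Y(\cdot,s)$ sends $x$ to the endpoint $y(T)$ of the solution starting from $(x,s)$, so it is Lipschitz. It follows that $D\mathcal Y(\xi,s)$ is bounded below. Its range is dense: if $x=\mathcal Y(\xi,s)$ and $e\in\cH$, the vectors $(\Theta(x+\theta e)-\xi)/\theta$ are bounded, and their images tend to $e$ as $\theta\to0$. So $D\mathcal Y(\xi,s)$ is invertible, and $\Gamma$ is $C^1$ by the inverse function theorem. Differentiating $z(s)=\Gamma(y(s),s)$ gives \eqref{pde}.

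Let $\tilde\Gamma$ be another $C^1$ solution. Along a solution of \eqref{sys}, the function $\zeta=z-\tilde\Gamma(y,s)$ solves the linear equation
\[
\dot\zeta=\big(D\tilde\Gamma(y,s)G-DA(y)^*\big)\zeta,\qquad\zeta(T)=0 .
\]
Hence $\zeta=0$ and $\tilde\Gamma=\Gamma$.
\end{proof}

\subsection{EXPLICIT CONDITIONS}

For $m>0$, set
\[
p_\infty=\frac{\omega_++\sqrt{\omega_+^2+mM}}m .
\]
Then $p\le\max(M_T,p_\infty)$, and $p(\tau)\to p_\infty$ if $M>0$.

\begin{cor}\label{cor}
Assume (A1)--(A4) with $\nu_T\ge0$.
\begin{enumerate}
\item[(a)] If $b\max(M_T,p(T))\le\nu$, then $T<T^*$ and $V(\cdot,t)$ is convex.
\item[(b)] If $m>0$ and $b\max(M_T,p_\infty)\le\nu$, then $T^*=\infty$.
\item[(c)] Let $m,M>0$, $\omega_+\ge0$ and $M_T>p_\infty$. Then $T^*=\infty$ also if
\[
bp_\infty+2\omega_+b\Lambda+\bar m(b\Lambda)^2\le\nu,\qquad\text{where }\ \Lambda=\frac1m\log\Big(1+\frac{m(M_T-p_\infty)}{2\sqrt{\omega_+^2+mM}}\Big).
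\]
\end{enumerate}
In cases (b) and (c), the Lipschitz constant of $\Gamma$ is bounded independently of $T$.
\end{cor}

\begin{proof}
In (a) we have $bp\le\nu$ on $[0,T]$, because $p$ is monotone. So $0$ is a subsolution of \eqref{q} there, and $q\ge0$. This proves (a), and (b) follows.

In (c), the function $g=p-p_\infty$ is positive and solves $g'=-2\sqrt{\omega_+^2+mM}\,g-mg^2$. Separation of variables gives $\int_0^\infty g=\Lambda$. The function $\underline q(\tau)=-b\int_0^\tau g$ takes values in $[-b\Lambda,0]$, and the hypothesis gives
\[
\underline q'=bp_\infty-bp\le\nu-bp+2\omega_+\underline q-\bar m\underline q^2 .
\]
So $\underline q$ is a subsolution of \eqref{q}, and $q\ge-b\Lambda$. In (b) and (c), $p$ is bounded and $m>0$, so $P$ and $q$ are bounded as well.
\end{proof}

\begin{rem}
Corollary \ref{cor}(a) applies whenever \cite[Theorem 5]{BCY} does. Indeed, for $\omega_+=\gamma$ we have $p'\le M+\gamma^2/m$. Since $k<\min(m,M)$ and $\nu_T\le M_T$,
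\[
\max(M_T,p(T))\le M_T+\Big(M+\frac{\gamma^2}m\Big)T\le\frac{M_T^2}{\nu_T}+\frac{\gamma^2+M^2}k\,T .
\]
So the middle condition of \eqref{old} implies \eqref{new}, and the other two are not needed.
\end{rem}

\begin{rem}
Let $M_T\to\infty$ with the other constants fixed, including $\bar m$ and $\nu>0$. Then Corollary \ref{cor}(c) allows $b$ of order $1/\log M_T$ on every horizon, whereas \eqref{old} requires $b=O(M_T^{-2})$.
\end{rem}

\section{OPTIMALITY OF THE CONDITIONS}

In this section $0\le\nu\le M$ and $0\le\nu_T\le M_T$. We say that a problem \emph{breaks down} if, for $t=0$ and some $x$, there are at least two optimal controls, the system \eqref{sys} has at least three solutions, and $V(\cdot,0)$ is not differentiable at $x$.

\subsection{CONSTRUCTION OF THE DRIFT}

Let $E$ be a finite-dimensional Euclidean space. We take $\cH=\mathcal V=\R\times E$, with points $x=(r,w)$, and
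\begin{equation}\label{exdata}
F=\frac M2r^2+\frac\nu2|w|^2,\quad F_T=\frac{M_T}2r^2+\frac{\nu_T}2|w|^2,\quad N=I,\quad B=\operatorname{diag}(\sqrt m,\sqrt{\bar m}\,I_E).
\end{equation}
These data satisfy (A3) and (A4). We write $p^\omega$ for the solution of \eqref{p} with $\omega$ in place of $\omega_+$, and $\alpha^\omega_s=p^\omega(T-s)$.

\begin{prop}\label{prop:ex}
Let $L\in\mathcal L(E;E)$, $\omega\in\R$ and $0<b'<b$. Suppose that some $\eta\in H^1(0,T;E)$ with $\eta(0)=0$ satisfies
\begin{equation}\label{Q}
Q(\eta):=\int_0^T\Big(\frac1{\bar m}|\dot\eta-L\eta|^2+(\nu-b'\alpha^\omega_s)|\eta|^2\Big)ds+\nu_T|\eta(T)|^2<0 .
\end{equation}
Then for every $\delta>0$ there is a $C^\infty$ time-independent drift $A$, satisfying $A(0)=0$, \eqref{strong} and $\|DA-\operatorname{diag}(\omega,L)\|\le\delta$, for which the problem with data \eqref{exdata} breaks down.
\end{prop}

\begin{proof}
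\emph{Step 1: the drift.} Choose a smooth $g$ on $[0,\infty)$ with $g(\sigma)=\sigma$ near $0$, $g=0$ on $[1,\infty)$, $|g'|\le1$ and $\int_0^1g=0$. The function $\psi(w)=\int_0^{|w|}g$ is smooth and even, is supported in the unit ball, and equals $|w|^2/2$ near $0$. The eigenvalues of its Hessian are among $g'(|w|)$ and $g(|w|)/|w|$, so $\|D^2\psi\|\le1$. For $0<\epsilon<1$, put
\[
\rho(r)=\sqrt{\epsilon^{-2}+r^2},\qquad a(r,w)=-b'\epsilon^2\rho(r)\,\psi\Big(\frac w{\epsilon\rho(r)}\Big),\qquad A(r,w)=(\omega r+a(r,w),\,Lw).
\]
With $\psi$ and its derivatives evaluated at $W=w/(\epsilon\rho)$,
\begin{gather*}
D_wa=-b'\epsilon D\psi,\qquad\partial_ra=-b'\epsilon^2\rho'(\psi-W\cdot D\psi),\qquad D^2_wa=-\frac{b'}\rho D^2\psi,\\
\partial_rD_wa=\frac{b'\epsilon\rho'}\rho D^2\psi\,W,\qquad\partial_r^2a=-b'\epsilon^2\Big(\rho''(\psi-W\cdot D\psi)+\frac{(\rho')^2}\rho\,W\cdot D^2\psi\,W\Big).
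\end{gather*}
We have $|\rho'|\le1$ and $|\rho''|\le1/\rho$. On the support of $a$, $|W|\le1$ and $1+|x|\le(1+2\epsilon)\rho$. So, with $C$ independent of $\epsilon$,
\begin{equation}\label{abounds}
|Da(x)|\le C\epsilon,\qquad\|D^2a(x)\|\le\frac{b'+C\epsilon}{1+|x|}.
\end{equation}
To check \eqref{strong}, let $R=1+\max(|x_1|,|x_2|)$. If $|x_1-x_2|\le\sqrt\epsilon R$, then $1+|x|\ge(1-\sqrt\epsilon)R$ on $[x_1,x_2]$, and we use the second bound in \eqref{abounds}. Otherwise we use the first. This gives
\[
\|DA(x_1)-DA(x_2)\|\le\max\Big(\frac{b'+C\epsilon}{1-\sqrt\epsilon},\,2C\sqrt\epsilon\Big)\frac{|x_1-x_2|}R .
\]
Fix $\epsilon$ so small that the maximum is at most $b$ and $C\epsilon\le\delta$.

\emph{Step 2: a solution that is not optimal.} Both $a$ and $Da$ vanish on the axis $w=0$. Hence, for $x=(r_0,0)$ with $r_0>0$, the system \eqref{sys} has the solution
\[
y=(r,0),\qquad z=(\alpha^\omega_sr,0),\qquad\text{where }\ \dot r=(\omega-m\alpha^\omega_s)r,\quad r(0)=r_0 .
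\]
Let $u$ be its control. It solves the scalar linear quadratic problem on the axis, so it is optimal among the controls that keep $w\equiv0$.

Perturb $u$ by $v=\big(0,\theta(\dot\eta-L\eta)/\sqrt{\bar m}\big)$, with $\theta$ small. The second component of the state becomes $\theta\eta$. The first changes by $O(\theta^2)$, because $|a(r,w)|\le b'\epsilon|w|^2/2$. Along the perturbed state, $a=-b'\theta^2|\eta|^2/(2\rho(r))+O(\theta^4)$. So \eqref{exp} gives
\[
J_{x0}(u+v)-J_{x0}(u)=\frac{\theta^2}2\Big[Q(\eta)+b'\int_0^T\alpha^\omega_s\Big(1-\frac r{\rho(r)}\Big)|\eta|^2ds\Big]+O(\theta^4).
\]
As $r_0\to\infty$, $r/\rho(r)\to1$ uniformly on $[0,T]$. Fix $r_0$ so large that the bracket is negative. Then $u$ is not optimal.

\emph{Step 3: symmetry.} An optimal control exists. Indeed, a minimizing sequence is bounded in $L^2$. Since $\cH$ has finite dimension, along a subsequence the controls converge weakly and the states converge uniformly, and the limit is optimal by lower semicontinuity. By Step 2, the optimal state has $w\not\equiv0$. The problem is invariant under $w\mapsto-w$, so reflection gives a second optimal control. By the maximum principle each of them gives a solution of \eqref{sys}. With the solution of Step 2, we have three.

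For either optimal solution $(y^*,z^*)$, \eqref{exp} with $v=0$ gives
\[
V(x+\xi,0)\le V(x,0)+(z^*(0),\xi)+O(|\xi|^2).
\]
The two vectors $z^*(0)$ differ, by uniqueness for the Cauchy problem. So $V(\cdot,0)$ is not differentiable at $x$.
\end{proof}

\subsection{THE EXACT BOUND ON THE NONLINEARITY}

\begin{thm}\label{thm:b}
Fix $b\ge0$, $\gamma,m>0$, $0<\nu\le M$ and $0<\nu_T\le M_T$. Let $\mathcal S$ be the corresponding class, and let $p$ solve \eqref{p} with $\omega_+=\gamma$.
\begin{enumerate}
\item[(a)] If $b\max(M_T,p(T))\le\nu$, the conclusions of Theorem \ref{thm:main} hold on $[0,T]$ for every problem in $\mathcal S$.
\item[(b)] If $b\max(M_T,p(T))>\nu$, some problem in $\mathcal S$ breaks down on $[0,T]$. It can be taken with $\cH=\R^2$, a $C^\infty$ drift, quadratic costs and $\gamma^2<M\|G\|$.
\item[(c)] The system \eqref{sys} is uniquely solvable for all problems in $\mathcal S$, all initial data and all horizons if and only if \eqref{newinf} holds. If $bp_\infty>\nu$, then for every large $T$ some problem in $\mathcal S$ with $\cH=\R^2$ and $G=mI$ breaks down.
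\end{enumerate}
\end{thm}

\begin{proof}
Part (a) is Corollary \ref{cor}(a) with $\bar m=\|G\|$. For the rest we use Proposition \ref{prop:ex} with $E=\R$, $L=0$, $0<\omega<\gamma$ and $\delta=\gamma-\omega$. Then $\|DA\|\le\gamma$, and the resulting problem is in $\mathcal S$.

(b) If $\omega$ and $b'$ are close to $\gamma$ and $b$, then $b'\alpha^\omega_s>\nu$ on an open subinterval of $(0,T)$. Take a smooth $\eta\ne0$ supported there. Then \eqref{Q} holds for all large $\bar m$, and we choose $\bar m>\max(m,\gamma^2/M)$.

(c) The equivalence follows from (a) and (b), since $p$ tends monotonically to $p_\infty$. Suppose that $bp_\infty>\nu$. For $\omega$ and $b'$ close to $\gamma$ and $b$, there are $\tau_0,c>0$ with $b'p^\omega\ge\nu+c$ on $[\tau_0,\infty)$. Take $\bar m=m$ and $\ell=T-\tau_0$, and let $\eta(s)=\sin(\pi s/\ell)$ on $[0,\ell]$ and $\eta=0$ afterwards. Then $Q(\eta)\le\frac\ell2\big(\frac{\pi^2}{m\ell^2}-c\big)$, which is negative for large $T$.
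\end{proof}

\subsection{THE EXACT HORIZON}

The minimum in \eqref{q} corresponds to a drift whose growth rate switches between $\omega_+$ and $\omega_-$. We reproduce this switch with a time-independent drift, by transporting a wave packet through a variable potential.

\begin{thm}\label{thm:T}
Fix $b\ge0$, $\omega_-<\omega_+$, $0\le\nu\le M$, $0\le\nu_T\le M_T$ and $0\le m\le\bar m$ with $\bar m>0$. For every $T>T^*$, some problem satisfying (A1)--(A4) and \eqref{strong}, with these constants and some finite $\gamma$, breaks down. It can be taken finite-dimensional and time-independent, with a $C^\infty$ drift and quadratic costs.
\end{thm}

\begin{proof}
Since $T^*$ is finite, $b>0$ by Corollary \ref{cor}(a).

\emph{Step 1: a scalar test function.} For $\phi\in H^1(0,T)$ and $c\in L^2(0,T)$, set
\[
Q_0(\phi;c,\omega,b')=\int_0^T\Big(\frac1{\bar m}(\dot\phi-c\phi)^2+(\nu-b'\alpha^\omega_s)\phi^2\Big)ds+\nu_T\phi(T)^2 .
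\]
Let $T-T^*<t_1<T$. On $[t_1,T]$, put $c(s)=\omega_+$ if $\kappa_s<0$ and $c(s)=\omega_-$ otherwise. Solve there $\dot\phi=(c-\bar m\kappa_s)\phi$ with $\phi(t_1)=1$. By \eqref{q},
\[
-\frac d{ds}(\kappa_s\phi^2)=\frac1{\bar m}(\dot\phi-c\phi)^2+(\nu-b\alpha_s)\phi^2 .
\]
So $[t_1,T]$ and the terminal term together contribute $\kappa_{t_1}$ to $Q_0(\phi;c,\omega_+,b)$. On $[0,t_1)$, put $\phi(s)=s/t_1$ and $c=\omega_+$. As $t_1\downarrow T-T^*>0$, the contribution of $[0,t_1)$ stays bounded, while $\kappa_{t_1}\to-\infty$. Fix $t_1$ such that $Q_0(\phi;c,\omega_+,b)<0$.

For this $\phi$, $Q_0$ is continuous in $(c,\omega,b')\in L^2\times\R^2$. We can therefore keep $Q_0<0$ with $0<b'<b$, with $\omega=\omega_+-\delta$ for a small $\delta>0$, and with $c$ replaced by a continuous $T$-periodic function with values in $[\omega_-+\delta,\omega_+-\delta]$.

\emph{Step 2: removing the time dependence.} Let $E$ be the space of real $T$-periodic trigonometric polynomials of degree at most $n$, with the scalar product of $L^2(0,T)$. Let $\Pi$ be the orthogonal projection onto $E$, and put $Lw=-w'+\Pi(cw)$. Then $(Lw,w)=\int_0^Tcw^2$. So the numerical range of $\operatorname{diag}(\omega,L)$ lies in $[\omega_-+\delta,\omega_+-\delta]$.

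Let $\chi_n\in E$ be the Dirichlet kernel, normalized in $L^2$, so that $\chi_n^2$ is a Fej\'er kernel of mass one. Put $e_s=\chi_n(\cdot-s)$ and $\eta(s)=\phi(s)e_s$. Then $\eta(0)=0$, $|\eta|=|\phi|$ and
\[
\dot\eta-L\eta=(\dot\phi-c(s)\phi)e_s-\phi\,\Pi\big((c-c(s))e_s\big).
\]
Since $c$ is uniformly continuous,
\[
\big|\Pi\big((c-c(s))e_s\big)\big|^2\le\int_0^T|c(\sigma)-c(s)|^2\chi_n(\sigma-s)^2d\sigma\longrightarrow0
\]
uniformly in $s$, as $n\to\infty$. Hence $Q(\eta)\to Q_0(\phi;c,\omega,b')<0$. For large $n$, Proposition \ref{prop:ex} with this $\delta$ gives the required drift.
\end{proof}

\section{APPLICATION TO MEAN FIELD TYPE CONTROL THEORY}

The application in \cite{BCY} has a linear drift. A nonlinear drift, acting pointwise on random variables, is not Fr\'echet differentiable in $L^2$, so Theorem \ref{thm:main} does not apply directly to the lifted problem. We apply it to a single particle instead, and this is where time-dependent costs are needed.

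\subsection{MEAN FIELD TYPE CONTROL PROBLEMS}

Let $\Omega$ be an atomless probability space, and let $\bH=L^2(\Omega;\R^n)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The law $\law_X$ of $X\in\bH$ belongs to the Wasserstein space $\cP=\cP(\R^n)$. Let $A:\R^n\to\R^n$ satisfy (A1) and \eqref{strong}, and let the matrices $B$, $N$ satisfy (A4) with $\mathcal V=\R^d$. On the costs $F,F_T:\cP\to\R$ we assume the following.
\begin{enumerate}
\item[(M1)] The map $X\mapsto F(\law_X)$ is Fr\'echet differentiable, with gradient $D_xf(X,\law_X)$, where $f:\R^n\times\cP\to\R$ and $D_xf$ is jointly continuous. This gradient satisfies \eqref{mono} in $\bH$, with $0\le\nu\le M$. The same holds for $F_T$, with $f_T$ and $0\le\nu_T\le M_T$.
\item[(M2)] $D_xf(0,\mu)=D_xf_T(0,\mu)=0$ for all $\mu\in\cP$.
\end{enumerate}
We normalize $f(0,\mu)=f_T(0,\mu)=0$. An example is
\[
F(\mu)=\frac12\int|x|^2d\mu+\epsilon\Big(\int\cos x_1\,d\mu\Big)^2,\qquad|\epsilon|\le\frac14,
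\]
with $\nu=1-4|\epsilon|$ and $M=1+4|\epsilon|$. Condition (M2) restricts the interaction. On the other hand, the bound \cite[(4.3)]{BWYY2} on the second derivatives of the drift decays with the first moment of the law, and so it excludes every nonlinear drift of the present form.

For $X\in\bH$ and $v\in L^2(t,T;L^2(\Omega;\R^d))$, the state solves $\dot X(s)=A(X(s))+Bv(s)$, $X(t)=X$. We minimize
\[
J_{Xt}(v)=\int_t^T\Big(F(\law_{X(s)})+\frac12\mathbb E|v(s)|_N^2\Big)ds+F_T(\law_{X(T)}).
\]
The optimality system, for $(Y,Z)\in C^1([t,T];\bH\times\bH)$, is
\begin{equation}\label{mf}
\left\{\begin{aligned}
&\dot Y=A(Y)-GZ,\qquad-\dot Z=DA(Y)^*Z+D_xf(Y,\law_Y),\\
&Y(t)=X,\qquad Z(T)=D_xf_T(Y(T),\law_{Y(T)}).
\end{aligned}\right.
\end{equation}

\subsection{OPTIMAL CONTROL AND BELLMAN EQUATION}

\begin{thm}\label{thm:mf}
Assume (A1), \eqref{strong}, (A4), (M1), (M2) and $T<T^*$. For every $(X,t)\in\bH\times[0,T]$, the system \eqref{mf} has exactly one solution, and $-N^{-1}B^*Z$ is the unique optimal control. The value is a function $V(\mu,t)$ of $\mu=\law_X$ and $t$. With $D_\mu V$ its Wasserstein gradient, it solves
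\begin{equation}\label{mfbellman}
\left\{\begin{aligned}
&-\partial_tV-\int_{\R^n}D_\mu V(x)\cdot A(x)\,d\mu(x)+\frac12\int_{\R^n}D_\mu V(x)\cdot G\,D_\mu V(x)\,d\mu(x)=F(\mu),\\
&V(\mu,T)=F_T(\mu).
\end{aligned}\right.
\end{equation}
The lift of $V$ to $\bH\times[0,T]$ is $C^1$, with a gradient that is uniformly Lipschitz in $X$, and $V$ is the only solution with this regularity.
\end{thm}

\begin{proof}
\emph{Step 1: the problem of one particle.} We first check that $f(\cdot,\mu)$ satisfies \eqref{mono} in $\R^n$; for this known consequence of displacement convexity, compare \cite{GM}. Let $X_1$ and $X_2$ both have law $(1-2\epsilon)\mu+\epsilon\delta_x+\epsilon\delta_{x'}$, and differ only by exchanging the values $x$ and $x'$ on two events of probability $\epsilon$. Apply (M1) to this pair, divide by $2\epsilon$ and let $\epsilon\to0$. This gives the claim, and the same argument applies to $f_T$. By (M2) and convexity, both functions satisfy (A3).

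For a continuous curve $(\mu_s)_{t\le s\le T}$ in $\cP$, Theorem \ref{thm:main} thus applies in $\R^n$ to the costs $f(x,\mu_s)$ and $f_T(x,\mu_T)$. Let $(y(s,x),z(s,x))$ be the unique solution of this particle system starting from $(x,t)$. It satisfies
\begin{equation}\label{ptcone}
|z(s,x)|\le\alpha_s|y(s,x)| .
\end{equation}
By Theorem \ref{thm:main}(b) and Gronwall's lemma, there is $C$, independent of the curve, such that $y$ and $z$ belong to the set $\mathcal K$ of maps $\phi:[t,T]\times\R^n\to\R^n$ with
\[
\phi(s,0)=0,\qquad|\phi(s,x)-\phi(s,x')|\le C|x-x'|,\qquad|\phi(s,x)-\phi(s',x)|\le C|x||s-s'| .
\]

\emph{Step 2: existence.} The set $\mathcal K$ is convex. By the Arzel\`a--Ascoli theorem it is compact for the norm $\sup|\phi(s,x)|/(1+|x|^2)$. To $\phi\in\mathcal K$ associate the curve $\mu_s=\phi(s,\cdot)_\#\mu$, and then the map $y\in\mathcal K$ of Step 1.

This defines a continuous map of $\mathcal K$ into itself. Indeed, if $\phi_k\to\phi$, the measures converge in $\cP$ for each $s$, by dominated convergence. Every limit point of $(y_k,z_k)$ in $\mathcal K\times\mathcal K$ then solves the integral form of the limiting particle system, whose solution is unique. Schauder's theorem gives a fixed point, and $Y(s)=y(s,X)$, $Z(s)=z(s,X)$ solves \eqref{mf}.

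\emph{Step 3: optimality and uniqueness.} Let $(Y,Z)$ be any solution of \eqref{mf}, and let $u=-N^{-1}B^*Z$. By Fubini's theorem, it has a version almost all of whose paths solve the particle system for the curve $\law_{Y(s)}$. So $|Z|\le\alpha_s|Y|$ almost surely, by \eqref{ptcone}. Under \eqref{strong}, Lemma \ref{lem:elem}(b) then gives
\[
\big|\mathbb E[Z\cdot R_A(Y,\eta)]\big|\le\frac{b\alpha_s}2\|\eta\|^2\qquad\text{for every }\eta\in\bH .
\]
Lemmas \ref{lem:exp} and \ref{lem:two} hold in $\bH$, with $DA(Y)$ and $R_A(Y,\eta)$ taken pointwise, since their proofs do not use Fr\'echet differentiability of the drift. We have just checked \eqref{zR} for all perturbations.

With $\xi=0$, \eqref{lower} shows that $u$ is optimal. If $u+v$ is also optimal, then $v=-\kappa_sN^{-1}B^*\eta$. As $\eta(t)=0$, Gronwall's lemma gives $\eta=0$, and so $v=0$. All solutions of \eqref{mf} therefore have the same control and the same $Y$. They have the same $Z$ by the backward equation.

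\emph{Step 4: the Bellman equation.} By Step 2, the optimal cost depends on $X$ only through $\mu$. The two bounds of Lemma \ref{lem:two} give, for all $\xi\in\bH$,
\[
\frac{\kappa_t}2\|\xi\|^2\le V(\law_{X+\xi},t)-V(\law_X,t)-\langle Z(t),\xi\rangle\le\frac{\beta_t}2\|\xi\|^2 .
\]
So the lift has gradient $\Gamma(X,t):=Z(t)=z(t,X)$, that is, $D_\mu V(\mu,t)(x)=z(t,x)$. By Lemma \ref{lem:elem}(a), $\Gamma$ is Lipschitz in $X$, uniformly in $t$. By uniqueness, $Z(s)=\Gamma(Y(s),s)$. Steps 2 and 3 of the proof of Proposition \ref{prop:ver} now apply in $\bH$ without change. They show that the lift is the unique classical solution of \eqref{bellman} in $\bH$, and that equation is \eqref{mfbellman}.
\end{proof}

\begin{rem}
When $\omega_-<\omega_+$, the time $T^*$ is optimal here as well. For $T>T^*$, take the example of Theorem \ref{thm:T} and integrate its costs against $\mu$. Then (M1) and (M2) hold, and its three solutions solve \eqref{mf} with the same deterministic $X$.
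\end{rem}

\end{document}
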